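\documentclass[a4paper,12pt]{article}
\usepackage[totalwidth=500pt,totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\RLNP}{\mathrm{RLNP}}

\title{A short proof that parameterized Res$(2)$ is stronger\\ than parameterized Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Dantchev and Martin that, for fixed $k$ and large $n$, the Relativised least number principle needs parameterized Resolution refutations of size $n^{\sqrt{k/4}}$. The same argument gives the optimal exponent for each fixed $k$, and this is asymptotic to $\sqrt{2k}$.
\end{abstract}

\section{Introduction}

\emph{Parameterized proof complexity}, begun in \cite{DMS}, asks how hard it is to certify that a CNF has no satisfying assignment with at most $k$ true variables. Parameterized Resolution, p-Res$(1)$, cannot always do so in size $f(k)\cdot n^{O(1)}$, as the Pigeonhole principle shows \cite{BGLR}. Dantchev and Martin \cite{DM12} separated it from p-Res$(2)$, the parameterized form of Kraj\'{\i}\v{c}ek's system Res$(2)$ \cite{Kra}. They used the \emph{Relativised least number principle} $\RLNP_n$, which Dantchev \cite{Dan} had shown to be easy for Res$(2)$ and exponentially hard for Resolution. Their theorem is that p-Res$(1)$ needs size $n^{\sqrt{k/4}}$ on this principle, once $n$ is large in terms of $k$. The journal version \cite{DM14} states the smaller exponent $\sqrt{(k-3)/16}$, and we know of no later proof.

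The argument of \cite{DM12} has two layers. A random restriction, built from a subset and a bijection in the manner of \cite{BGLR}, removes the clauses that bound the weight. The exponential lower bound of \cite{Dan} is then invoked on what is left. That bound in turn takes a second random restriction, a Chernoff estimate, a spanning-forest argument to remove big clauses, and an Adversary strategy to show that a big clause remains (see \cite[Section 3.2]{DM14}).

Our proof has one layer and invokes no earlier lower bound. Adversary tosses a biased coin for each variable and walks from the empty clause towards the axioms. He must stop somewhere, but is unlikely to stop at any given node, so there are many nodes. We need no notion of big clause, and no probability beyond independence and the union bound. Let $\tau=\tau(k)$ be the least positive integer with
\begin{equation}
\tau(\tau+5)/2\geq k .
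\label{equ:tau}
\end{equation}
For each fixed $k\geq 1$ we obtain the lower bound $\Omega((n/\log n)^{\tau})$, which exceeds $n^{\sqrt{k/4}}$ for large $n$. An easy refutation of size $O(n^\tau)$ shows that the exponent is optimal.

Several ingredients are borrowed. Our coins are a biased form of Dantchev's restriction, and our notion of mentioning adapts his busy elements \cite{Dan,DM14}. The use of a sparse random assignment against the weight clauses comes from \cite{BGLR,DM12}. Linear orders as critical assignments, altered by moving one element to the bottom, come from Bonet and Galesi \cite{BG}. Counting nodes with a random Adversary is Pudl\'ak's formulation \cite{Pud} of Haken's bottleneck method. The idea that a clause is either satisfied or misses part of a small random subdomain appears, for relativised Pigeonhole principles, in \cite{AMO,ALN}. What we add is to apply that alternative to one element at a time, so that it becomes a family of independent events, and to make the same coins handle the weight clauses.

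Section~\ref{sec:prelim} fixes definitions. The whole proof of the lower bound is in Section~\ref{sec:lower}, and the upper bounds are in Section~\ref{sec:upper}. Some remarks close the paper.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]$ for $\{1,\ldots,n\}$, and $\top$ and $\bot$ for true and false. \emph{Resolution}, or Res$(1)$, has two rules: \emph{resolution on $x$} infers $P\vee Q$ from the premises $P\vee x$ and $Q\vee\neg x$, and \emph{weakening} adds a literal to a clause. A \emph{refutation} is a DAG of such inferences leading from initial clauses to the empty clause. Its \emph{size} is its number of nodes.

The lines of Res$(2)$ are disjunctions of conjunctions of at most two literals. From $P\vee l_1$ and $Q\vee l_2$, \emph{$\wedge$-introduction} infers $P\vee Q\vee(l_1\wedge l_2)$. The \emph{cut} rule includes resolution, and also infers $P\vee Q$ from $P\vee(l_1\wedge l_2)$ and $Q\vee\neg l_1\vee\neg l_2$. Weakening may add a disjunct or drop a literal from a conjunction.

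A p-Res$(j)$ refutation of a pair $(\mathcal{F},k)$ is a Res$(j)$ refutation whose initial clauses are clauses of $\mathcal{F}$ or \emph{parameterized clauses} $\neg x_1\vee\ldots\vee\neg x_{k+1}$, where $x_1,\ldots,x_{k+1}$ are distinct variables of $\mathcal{F}$. Initial clauses that are not used do not count towards the size.

As in \cite{Pud}, a Resolution refutation read backwards from the empty clause is a game. At a resolution step Prover asks for the value of $x$, Adversary answers, and play passes to the premise whose literal on $x$ is false. Conversely, a decision tree for Prover, in which every branch falsifies an initial clause, gives a tree-like refutation of no greater size.

\section{Separating p-Res$(1)$ and p-Res$(2)$}

The contradiction $\RLNP_n$ says that $L$ strictly orders a set $R\subseteq[n]$ containing $n$, and that $S$ supplies each element of $R$ with a smaller one in $R$. Its clauses are these.\footnote{The fifth line is printed in \cite{DM12} with $\neg L_{i,j}$, which would make the clauses satisfiable. We use the intended sign, as in \cite{DM14}.}
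\[
\begin{array}{cl}
\neg R_i \vee \neg L_{i,i} & i \in [n] \\
\neg R_i \vee \neg R_j \vee \neg R_l \vee \neg L_{i,j} \vee \neg L_{j,l} \vee L_{i,l} & i,j,l \in [n] \\
\bigvee_{i \in [n]} S_{i,j} & j \in [n] \\
\neg S_{i,j} \vee \neg R_j \vee R_i & i,j \in [n] \\
\neg S_{i,j} \vee \neg R_j \vee L_{i,j} & i,j \in [n] \\
R_n
\end{array}
\]
The subscripts of a variable are its \emph{co-ordinates}. We say that $L_{i,j}$ \emph{mentions} $i$ and $j$, that $S_{i,j}$ mentions only $j$, and that $R_i$ mentions nothing. A clause mentions whatever its variables mention.

\subsection{Lower bound: A random strategy for Adversary over $\RLNP_n$}
\label{sec:lower}

Let $n\geq2$ and $k\geq1$, and fix a p-Res$(1)$ refutation of $(\RLNP_n,k)$. With $\tau$ as in (\ref{equ:tau}), put
\[
p:=\frac{5\tau\ln n}{n},\qquad \varepsilon:=\bigl(3(k+1)p\bigr)^{\tau}\geq n^{-\tau}.
\]
We show that the refutation has at least $1/\varepsilon$ nodes. This is trivial unless $\varepsilon<1$, so we may assume $p<1/6$, and hence $n>30\ln 2>15$.

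\paragraph{The coins.}
Adversary draws an assignment $\beta$ by setting $R_n$ to $\top$ and tossing, for every other variable, an independent coin that shows $\top$ with probability $p$. An element $i$ is \emph{live} if $\beta(R_i)=\top$, and \emph{dead} otherwise. Call a total assignment \emph{critical} if
\begin{itemize}
\item it agrees with $\beta$ on every $R_i$ and on every variable that mentions a dead element;
\item $L$ is a strict linear order on the live elements, whose least element we call the \emph{bottom};
\item no $S_{i,j}$ is true when $j$ is the bottom, while for each other live $j$ exactly one $S_{i,j}$ is true, and this $i$, the \emph{witness} of $j$, is live and below $j$.
\end{itemize}
Critical assignments exist for every $\beta$. By inspection, they satisfy all clauses of $\RLNP_n$ except possibly the clauses $\bigvee_i S_{i,j}$ in which $j$ is dead or the bottom.

Given a critical assignment with bottom $u$, Adversary can \emph{lower} any live $v\neq u$: he moves $v$ below $u$, leaves $v$ without a witness, and makes $v$ the witness of $u$. Any element witnessed by $v$ is still above $v$, so the result is critical, with bottom $v$. Every variable that changes value mentions $u$ or $v$.

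\paragraph{The strategy.}
Adversary starts at the empty clause with any critical assignment, and preserves the following condition on the current clause $C$.
\begin{center}
$(*)$\quad His critical assignment falsifies $C$, and $C$ does not mention its bottom.
\end{center}
If $C$ was obtained by weakening, he passes to the premise. If $C$ was obtained by resolution on $x$, he looks for a live $v$ mentioned by neither $C$ nor $x$, and lowers it, unless it is already the bottom. No variable of $C$ changes, so $C$ is still false, and he passes to the premise that is false. This premise does not mention $v$, so $(*)$ is preserved. He \emph{stops} if there is no such $v$, or if $C$ is an initial clause. All choices are made by some fixed rule, so that the play depends only on $\beta$.

\paragraph{Where Adversary stops.}
Fix a node, with clause $C$. We claim that he stops there with probability at most $\varepsilon$. There are three kinds of node at which he can stop.

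\medskip
\noindent\emph{1. $C$ is obtained by resolution on $x$.}
Consider the elements of $[n-1]$ that $x$ does not mention. For each such $v$ that $C$ mentions, fix a literal $l_v$ of $C$ whose variable mentions $v$. A variable is picked for at most two elements, and when it is picked for two we discard one of them. At least $(n-3)/2$ elements remain. For each of these define the event
\[
E_v:=\begin{cases}
\text{$v$ is live} & \text{if $C$ does not mention $v$,}\\
\text{$v$ is dead and $\beta$ satisfies $l_v$} & \text{if $C$ mentions $v$.}
\end{cases}
\]
Any one of these events prevents a stop at this node: the first kind gives Adversary the element he looks for, and the second makes $C$ true under every critical assignment. Each has probability at least $p(1-p)\geq p/2$, and they depend on disjoint sets of coins. So he stops here with probability at most
\[
(1-p/2)^{(n-3)/2}\leq e^{-p(n-3)/4}\leq e^{-pn/5}=n^{-\tau}\leq\varepsilon .
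\]

\noindent\emph{2. $C$ is a clause of $\RLNP_n$.}
If he stops here then, by $(*)$, $C$ is $\bigvee_iS_{i,j}$ and $j$ is dead. So the $n$ coins of its variables all showed $\bot$, which has probability $(1-p)^n\leq e^{-pn}\leq\varepsilon$.

\medskip
\noindent\emph{3. $C$ is a parameterized clause.}
Associate with $C$ the coins of its variables and the coins of the $R_i$, for $i\neq n$ a co-ordinate in $C$. This is a fixed set of at most $3(k+1)$ coins. Suppose he stops here, so that his assignment makes all $k+1$ variables of $C$ true. Let $d$ of these variables mention a dead element, and let $C$ have $t$ distinct live co-ordinates other than $n$. Then at least $d+t$ of the associated coins showed $\top$.

The remaining $k+1-d$ variables, being true in a critical assignment, have only live co-ordinates. These lie in a set of $t+1$ live elements, counting $n$. Within this set, the true variables are $t+1$ of type $R$, $\binom{t+1}{2}$ of type $L$, and at most $t$ of type $S$, since its lowest element has no witness in the set. Therefore
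\[
k\leq d+\frac{t(t+5)}{2}\leq\frac{(d+t)(d+t+5)}{2},
\]
and so $d+t\geq\tau$. The probability that at least $\tau$ of the associated coins show $\top$ is at most $\binom{3(k+1)}{\tau}p^\tau\leq\varepsilon$.

\medskip
This proves the claim. Every play stops at some node, so there are at least $1/\varepsilon$ nodes. Finally, $k\leq\tau(\tau+5)/2\leq3\tau^2$ gives $\tau\geq\sqrt{k/3}>\sqrt{k/4}$, and we arrive at the following.

\begin{theorem}
\label{thm:main}
For all $n\geq2$ and $k\geq1$, a $\mathrm{p\mbox{-}Res}(1)$ refutation of $(\RLNP_n,k)$ has size at least
\[
\left(\frac{n}{15(k+1)\tau\ln n}\right)^{\tau},
\]
where $\tau=\tau(k)$. In particular, for each $k$ and all sufficiently large $n$, its size is at least $n^{\sqrt{k/4}}$.
\end{theorem}

\noindent The assumption that $n$ is large, also made in the proof in \cite{DM12}, cannot be dropped from the last statement, since $\RLNP_n$ has refutations whose size does not depend on $k$.

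\subsection{Upper bounds: refutations of $\RLNP_n$ in Res$(2)$ and p-Res$(1)$}
\label{sec:upper}

The other half of the separation is due to Dantchev \cite{Dan}. For completeness we give the derivation, essentially as in \cite[Proposition 1]{DM14}.

\begin{proposition}
$\RLNP_n$ has a $\mathrm{Res}(2)$ refutation of size $O(n^3)$.
\end{proposition}
\begin{proof}
For $m=n,\ldots,0$ and all $j\in[n]$ we derive
\[
D_{m,j}:=\neg R_j\vee\bigvee_{i\leq m}(R_i\wedge L_{i,j}).
\]
To get $D_{n,j}$, form each $\neg S_{i,j}\vee\neg R_j\vee(R_i\wedge L_{i,j})$ by $\wedge$-introduction and cut these against $\bigvee_iS_{i,j}$.

Suppose we have all the $D_{m,j}$. A cut of $D_{m,m}$ with irreflexivity gives $D_{m-1,m}$. Now let $j\neq m$. A line $P\vee(R_i\wedge L_{i,m})$ yields $P\vee R_i$ by weakening, and $P\vee\neg R_j\vee\neg R_m\vee\neg L_{m,j}\vee L_{i,j}$ by a cut with transitivity. We join these two by $\wedge$-introduction. Treating each conjunction of $D_{m-1,m}$ in this way (or just weakening, if $m=1$) gives
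\[
\neg R_j\vee\neg R_m\vee\neg L_{m,j}\vee\bigvee_{i<m}(R_i\wedge L_{i,j}),
\]
and a cut with $D_{m,j}$ gives $D_{m-1,j}$. Each pair $(m,j)$ costs $O(n)$ steps. At the end we cut $D_{0,n}=\neg R_n$ with $R_n$.
\end{proof}

The next refutation shows that the exponent $\tau$ in Theorem~\ref{thm:main} cannot be raised.

\begin{proposition}
For $n\geq2$ and $k\geq1$, $(\RLNP_n,k)$ has a tree-like $\mathrm{p\mbox{-}Res}(1)$ refutation of size $O(\tau n^{\tau})$.
\end{proposition}
\begin{proof}
We describe a decision tree, in which Prover skips any question already answered. She asks $R_n$, which must be true, and sets $a_0:=n$. In round $s=1,\ldots,\tau$ she asks the variables $S_{i,a_{s-1}}$ in turn until one is true, and calls that $i$ by the name $a_s$. If none is true, a clause is falsified. She then asks $R_{a_s}$ and $L_{a_s,a_{s-1}},\ldots,L_{a_s,a_0}$, in this order. An answer $\bot$ to any of these falsifies a clause, and if all are true and $a_s$ repeats an earlier element, then irreflexivity is falsified.

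A branch that survives all rounds has
\[
(\tau+1)+\binom{\tau+1}{2}+\tau=1+\frac{\tau(\tau+5)}{2}\geq k+1
\]
true variables, so it falsifies a parameterized clause. Each sequence $(a_1,\ldots,a_s)$ with $s\leq\tau$ accounts for $O(\tau)$ nodes.
\end{proof}

\section{Concluding remarks}

For each fixed $k\geq1$, the smallest p-Res$(1)$ refutation of $(\RLNP_n,k)$ thus has size between $\Omega((n/\log n)^{\tau})$ and $O(n^{\tau})$, where $\tau=\lceil(\sqrt{8k+25}-5)/2\rceil$. So the square root in the exponent of \cite{DM12} belongs to the principle itself: transitivity forces quadratically many true variables along a chain. We have not determined whether the logarithmic factors can be removed.

An ordinary Resolution refutation has no nodes of the third kind. There we may take $p=1/2$, and the first two cases give size at least $e^{(n-3)/8}$. The exponential bound of \cite{Dan}, on which the earlier proof relied, therefore follows from the same argument.

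The tree-like separations that also appear in \cite{DM12} concern a different family of contradictions, and we have not treated them here.

\end{document}
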